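# On locating sparse faults in parameterized switched linear systems without stability or state measurement

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear system depends affinely on \(q\) parameters, and at an unknown time at most \(s\) of them change. Yuan, Nakahira and Tomlin gave a finite-sample guarantee for locating such a fault when all \(n\) states are measured, the dynamics are contractive and the switch has already been detected. Their bound is at least of order \(n\log n\). We give a guarantee for every affine parameterization, with hidden states, arbitrary eigenvalues, sub-Gaussian noise and an unknown switching time. It is stated through an explicit separation between hypotheses. A separation of order \(s\) times a logarithm is always sufficient, and for Gaussian noise a constant separation is necessary. For stabilizable and detectable systems with a probing input, the delay is of order \(\beta^{-2}s\) times a logarithm, where \(\beta\) is the gap between leading Markov parameters. This bound does not involve \(n\), and a lower bound shows that its order is optimal.

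**Key Words:** Fault Localization, Switched Systems, Partial Observation, Finite-sample Guarantee.

## 1 Introduction

A fault in a large engineering network, such as a tripped line in a power grid, usually alters only a few physical parameters. An operator wants to know quickly which ones. The sensors may see only part of the state, the time of the fault is unknown, and the fault may destabilize the network.

Yuan, Nakahira and Tomlin [1] model this situation by a parameterized switched linear system. Their finite-sample result [1, Theorem 5.5] states that the Lasso recovers the signed support of a row of the change in the state matrix. It needs \(B=C=I\), Gaussian noise, a contraction in spectral norm, incoherence-type conditions, and a switch that has already been detected. Its sample size is at least of order \(n\log n\), even for one changed entry. The authors observe that their experiments show no such growth in \(n\), and they ask for a tighter bound.

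Earlier studies remove some of these restrictions. For stable systems with measured state, the Lasso needs only logarithmically many samples in \(n\) [2, 3, 4]. For example, [4] requires order \(k^2\log n\) samples for row sparsity \(k\) under incoherence. The time of a change in a fully observed system is studied in [5, 6], and an additive impulsive fault in [7]. For explosive systems, least squares can be inconsistent [8, 9]. Partially observed unstable plants are identified in [10] inside a stabilizing loop, with a sample size that grows with the number of inputs.

The closest results concern a *finite* list of candidate systems. They give a dimension-free bound under partial observation [11] and a bound without stability [12]. A fault of unknown size has a continuum of candidates, and the output of an unstable system is exponentially sensitive to the parameter. A union bound over a parameter grid therefore does not give our results.

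This paper makes three contributions.

**A guarantee for every affine parameterization:** Theorem 5.1 gives a sufficient and a necessary condition for locating a fault by a given time. It assumes no stability, minimality, incoherence or bound on the system matrices.

**Quantitative identifiability:** Theorem 4.2 and Corollary 5.2 turn gaps between Markov parameters into delays that are free of the state dimension. Corollary 5.3 shows that, on compact fault classes, identifiability alone yields a finite-sample guarantee.

**Optimality:** Proposition 5.6 gives a matching lower bound on the delay.

These results concern the number of samples. Our algorithm searches over supports, and we do not claim that it is computationally efficient.

### Notations

We write \(|\cdot|\), \(\|\cdot\|\) and \(\|\cdot\|_F\) for the Euclidean, spectral and Frobenius norms. A matrix \(X\) has range \(\Re(X)\), pseudoinverse \(X^+\) and singular values \(\sigma_j(X)\). For Hermitian \(X\), \(n_+(X)\) counts the positive eigenvalues. For \(S\succeq0\), put \(S^{-1/2}=(S^+)^{1/2}\). The symbol \(\lesssim\) hides a universal constant.

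## 2 Preliminary – comparing two covariances –

**Definition 2.1** For Hermitian \(\Sigma,\Sigma'\succeq0\), let
\[
S=\Sigma+\Sigma',\qquad \Delta=\Sigma'-\Sigma,\qquad \Gamma=S^{-1/2}\Delta S^{-1/2},\qquad \mathcal D(\Sigma,\Sigma')=\|\Gamma\|_F^2 .
\]

We have \(\Delta=S^{1/2}\Gamma S^{1/2}\) and \(\|\Gamma\|\le1\). Thus each direction contributes at most one to \(\mathcal D\), however large its variance. A related quantity describes the total variation distance between Gaussians [13].

**Lemma 2.2**

1. \(\mathcal D(X\Sigma X^*,X\Sigma'X^*)\le\mathcal D(\Sigma,\Sigma')\) for every matrix \(X\).
2. Replacing \(\Sigma,\Sigma'\) by positive semidefinite matrices that differ from them by ranks \(k,k'\) changes \(\mathcal D\) by at most \(2(k+k')\).
3. \(\mathcal D\) is lower semicontinuous.
4. \(\mathcal D(\Sigma^{-1},\Sigma'^{-1})=\mathcal D(\Sigma,\Sigma')\) when both inverses exist.
5. If \(\Sigma\preceq I\) is block diagonal with two blocks, and the lower left block of \(\Sigma'\) is \(E\), then \(\mathcal D(\Sigma,\Sigma')\ge\frac1{32}\sum_j\min\{\sigma_j(E)^2,4\}\).

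The proof is in the Appendix. We also use three published facts.

**(F1)** (Hanson–Wright and Hoeffding inequalities [14, 15].) Let \(w\) have independent centered coordinates of variance one and sub-Gaussian norm at most \(\kappa\). For a fixed symmetric \(P\), a fixed vector \(h\) and \(y>0\), each of
\[
|w^\top Pw-\operatorname{tr}P|\lesssim\kappa^2(\sqrt y\,\|P\|_F+y\|P\|),\qquad |h^\top w|\lesssim\kappa\sqrt y\,|h|
\]
fails with probability at most \(2e^{-y}\).

**(F2)** (Warren's bound [16], see [17].) A list of \(J\) polynomials of degree at most \(b\ge1\) in \(r\) real variables produces at most \((8ebJ)^r\) sign vectors in \(\{-1,0,1\}^J\).

**(F3)** ([18, Lemma 4.10].) If \(q\ge4s\), there are at least \((q/s)^{s/5}\) vectors in \(\{0,1\}^q\) with exactly \(s\) ones and pairwise Hamming distances at least \(s/2\).

## 3 Problem description

Consider
\[
\begin{aligned}
x(t+1)&=A(\alpha(t))x(t)+B(\alpha(t))u(t)+F(\alpha(t))w(t),\\
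y(t)&=C(\alpha(t))x(t)+D(\alpha(t))w(t),
\end{aligned}\tag{1}
\]
with \(x\in\mathbb R^n\), \(u\in\mathbb R^m\) and \(y\in\mathbb R^p\). The five matrices are known affine functions of \(\alpha\in\mathbb R^q\). The Markov parameters are \(H_k(\alpha)=C(\alpha)A(\alpha)^kB(\alpha)\).

The parameter \(\alpha(t)\) equals a known \(\alpha_1\) for \(t<T\) and an unknown \(\alpha_2\in\Omega\) for \(t\ge T\). The known set \(\Omega\) contains \(\alpha_1\), and its members differ from \(\alpha_1\) in at most \(s\) coordinates, where \(1\le s\le q\). We take \(\Omega\) semialgebraic, only to ensure measurability. A *hypothesis* is a pair \(\theta=(T,\alpha_2)\) with integer \(T\ge0\). Its *pattern* is the signed support
\[
\pi(\alpha_2)=\operatorname{sign}(\alpha_2-\alpha_1).
\]
The zero pattern means that there is no fault.

The initial state is \(x(0)=x_0+F_0w(-1)\), with \(x_0\) and \(F_0\) known. The input is \(u(t)=\bar u(t)+\eta\xi(t)\). Here \(\bar u\) is a known deterministic signal, \(\xi\) is a recorded probing signal, and \(\eta\in[0,1]\) is known and may be zero. All coordinates of all \(w(t)\) and \(\xi(t)\) are independent and centered, with variance one and sub-Gaussian norm at most a known \(\kappa\ge1\). Their distributions need not be known.

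The data at time \(t\) form one vector
\[
z_t=(\xi(\tau),y(\tau))_{0\le\tau<t}\in\mathbb R^N,\qquad N=(m+p)t .
\]
Under \(\theta\) it has a mean \(\mu_\theta\) and a possibly singular covariance \(\Sigma_\theta\). Both can be computed from (1).

A *rule* observes \(z_1,z_2,\dots\), and may stop and announce a nonzero pattern. It is *\(\delta\)-valid* if, under every hypothesis, the probability of stopping by time \(T\) or announcing a wrong pattern is at most \(\delta\). It *locates \(\theta\) by time \(t\)* if, with probability at least \(1-\delta\) under \(\theta\), it stops in \((T,t]\) and announces \(\pi(\alpha_2)\). Throughout, \(0<\delta\le1/4\). We address two questions.

**Identifiability:** How fast do the data separate two hypotheses?

**Localization:** How long after \(T\) does a \(\delta\)-valid rule need to locate the fault?

## 4 Finite-time identifiability of parameterized switched linear systems

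We first define the separation and then bound its growth in three settings.

**Definition 4.1** For hypotheses \(\theta,\theta'\), put \(S=\Sigma_\theta+\Sigma_{\theta'}\) and \(v=\mu_{\theta'}-\mu_\theta\). Their *separation* at time \(t\) is
\[
d_t^2(\theta,\theta')=\mathcal D(\Sigma_\theta,\Sigma_{\theta'})+v^\top S^+v
\]
if \(v\in\Re(S)\), and \(+\infty\) otherwise. Let \(\rho_t(\theta)\) be the infimum of \(d_t^2(\theta,\theta')\) over all \(\theta'\) whose pattern differs from that of \(\theta\).

The first bound uses a quantitative form of stabilizability and detectability, which allows \(A\) to be unstable.

**Condition \(G(L,\ell)\).** We have \(L\ge1\) and \(\|F_0\|\le L\). For each \(\alpha\in\Omega\) there are gains \(K_o,K_c\) such that \(B,C,D,F,K_o,K_c\) have norm at most \(L\), and
\[
\sum_{k\ge0}\|(A-K_oC)^k\|\le L,\qquad \sum_{k\ge0}\|(A-BK_c)^k\|\le L,\qquad \sum_{0\le k<\ell}\|A^k\|\le L .
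\]
The gains appear only in the analysis. No feedback is applied to the plant.

The third bound uses a formal spectral density, which is defined at all but finitely many frequencies even when \(A\) is unstable:
\[
\Phi_\alpha(\omega)=R_\alpha(\omega)R_\alpha(\omega)^*,\qquad
R_\alpha(\omega)=\begin{bmatrix}I&0\\ \eta C(e^{i\omega}I-A)^{-1}B& C(e^{i\omega}I-A)^{-1}F+D\end{bmatrix}.
\]
Put \(\mathcal I(\alpha,\alpha')=\frac1{2\pi}\int_0^{2\pi}\mathcal D(\Phi_\alpha(\omega),\Phi_{\alpha'}(\omega))\,d\omega\).

**Theorem 4.2** Suppose that on \(M\) consecutive times in \([0,t)\) the parameter equals \(\alpha\) under \(\theta\) and \(\alpha'\) under \(\theta'\).

(a) *Hidden state.* Under \(G(L,\ell)\),
\[
d_t^2(\theta,\theta')\ge\frac{\eta^2(M-\ell)}{2^{15}L^{28}}\sum_{0\le k<\ell}\|H_k(\alpha)-H_k(\alpha')\|_F^2 .
\]

(b) *Measured state.* If \(B=C=F=I\), \(D=0\), \(F_0=0\) and \(\|A\|\le L\) on \(\Omega\), then for every \(\eta\),
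\[
d_t^2(\theta,\theta')\ge\frac{M-2}{2(1+L)^4}\|A(\alpha)-A(\alpha')\|_F^2 .
\]

(c) *Any system.* With no further assumption, \(d_t^2(\theta,\theta')\ge M\,\mathcal I(\alpha,\alpha')-8n\).

**Remark 1** The proof of (a) uses the standard state-space coprime factors [19]. The proof of (c) adapts the classical comparison of Toeplitz and circulant matrices [20]. We have not optimized the powers of \(L\).

**Proof:** Let \(\mathcal J\) be the interval of \(M\) times. Primes denote matrices at \(\alpha'\). In each case we bound \(\mathcal D(\Sigma_\theta,\Sigma_{\theta'})\) from below.

(a) Apply to the data the observer built from the time-varying matrices of \(\theta\):
\[
\hat x(\tau+1)=A\hat x(\tau)+Bu(\tau)+K_or(\tau),\qquad r=y-C\hat x,\qquad \hat x(0)=x_0 .
\]
The residual \(r\) is a fixed affine function of \(z_t\).

Under \(\theta\), the error \(x-\hat x\) starts at \(F_0w(-1)\), evolves by \(A_o=A-K_oC\), and is driven by \((F-K_oD)w\). Each of its transition matrices is a power of the post-switch \(A_o\) times a power of the pre-switch \(A_o\). Within a row or column of the block transition matrix, the pairs of exponents are distinct. The sums of block norms along rows and columns are thus at most \(L^2\), and Schur's test bounds the norm of that matrix by \(L^2\). Hence \(r\) is a linear function of \(w\) alone, with gain at most \(L\cdot L^2\cdot2L^2+L\le3L^5\). So under \(\theta\) the vector
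\[
(\xi_{\mathcal J},\ r_{\mathcal J}/(3L^5))\tag{2}
\]
has a block diagonal covariance bounded by \(I\).

Introduce the formal power series
\[
\mathcal H=\sum_{k\ge0}H_k(\alpha)\zeta^{k+1},\qquad W=I-\zeta C(I-\zeta A_o)^{-1}K_o,\qquad V=I-\zeta K_c'(I-\zeta A_c')^{-1}B',
\]
where \(A_c'=A'-B'K_c'\), and define \(\mathcal H'\) likewise. Multiplying out gives
\[
\begin{aligned}
W\mathcal H&=\zeta C(I-\zeta A_o)^{-1}B,& W^{-1}&=I+\zeta C(I-\zeta A)^{-1}K_o,\\
\mathcal H'V&=\zeta C'(I-\zeta A_c')^{-1}B',& V^{-1}&=I+\zeta K_c'(I-\zeta A')^{-1}B'.
\end{aligned}
\]
Let \(\|\cdot\|_1\) be the sum of the spectral norms of the coefficients. Let \(\mathsf T(\cdot)\) be the associated lower triangular Toeplitz matrix with \(M\) block rows. The map \(\mathsf T\) is multiplicative, and \(\|\mathsf T(X)\|\le\|X\|_1\). We have \(\|W\|_1,\|V\|_1\le2L^3\) and \(\|W\mathcal H\|_1,\|\mathcal H'V\|_1\le L^3\). Therefore
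\[
U=W(\mathcal H'-\mathcal H)V\quad\text{satisfies}\quad\|U\|_1\le4L^6 .
\]

Now work under \(\theta'\). By linearity and causality, the contribution of \(\xi_{\mathcal J}\) to \(r_{\mathcal J}\) is found by starting plant and observer from zero at the beginning of \(\mathcal J\), with input \(\eta\xi\) and no noise. In that computation \(r=Wy-W\mathcal Hu\) and \(y=\mathcal H'u\). The cross-covariance block of (2) is therefore
\[
E=\frac{\eta}{3L^5}\,\mathsf T\big(W(\mathcal H'-\mathcal H)\big).
\]
Since \(\|\mathsf T(V)\|\le2L^3\), we have \(\sigma_j(E)\ge\eta\,\sigma_j(\mathsf T(U))/(6L^8)\), and this lower bound is at most one. We may assume \(M>\ell\). Parts 1 and 5 of Lemma 2.2 give
\[
\mathcal D(\Sigma_\theta,\Sigma_{\theta'})\ge\frac{\eta^2\|\mathsf T(U)\|_F^2}{1152L^{16}}\ge\frac{\eta^2(M-\ell)}{1152L^{16}}\sum_{k\le\ell}\|U_k\|_F^2 .
\]
Finally, \(\mathcal H'-\mathcal H=W^{-1}UV^{-1}\), and the truncations of \(W^{-1}\) and \(V^{-1}\) at degree \(\ell\) have \(\|\cdot\|_1\le2L^3\). Young's convolution inequality gives
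\[
\sum_{k<\ell}\|H_k(\alpha)-H_k(\alpha')\|_F^2\le16L^{12}\sum_{k\le\ell}\|U_k\|_F^2 .
\]
As \(16\cdot1152<2^{15}\), part (a) follows.

(b) The subvector \((x(1),\dots,x(t-1))\) has covariance \((1+\eta^2)J^{-1}\), where \(J=\Psi^\top\Psi\). Here \(\Psi\) has identity blocks on the diagonal, the block \(-A(\alpha(\tau))\) in position \((\tau+1,\tau)\) for \(1\le\tau\le t-2\), and zeros elsewhere. The block of \(J\) in that position is also \(-A(\alpha(\tau))\), and \(\|J\|\le(1+L)^2\). Parts 1 and 4 of Lemma 2.2 give
\[
\mathcal D(\Sigma_\theta,\Sigma_{\theta'})\ge\mathcal D(J,J')\ge\frac{\|J-J'\|_F^2}{\|J+J'\|^2}\ge\frac{2(M-2)\|A(\alpha)-A(\alpha')\|_F^2}{4(1+L)^4}.
\]

(c) By part 1 of Lemma 2.2 we may keep only the centered data on \(\mathcal J\). Relabel its times \(0,\dots,M-1\). Choose \(\phi\) such that \(e^{iM\phi}\) is an eigenvalue of neither \(A^M\) nor \(A'^M\).

Under each hypothesis, replace the centered initial state by the unique complex vector, linear in \((\xi_{\mathcal J},w_{\mathcal J})\), for which \(x(M)=e^{iM\phi}x(0)\). This changes the matrix that maps the random inputs to the data by rank at most \(n\). Each covariance thus changes by rank at most \(2n\), and \(\mathcal D\) changes by at most \(8n\).

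Take the unitary Fourier transform at the frequencies \(\omega_j=\phi+2\pi j/M\), \(0\le j<M\). Under the new boundary condition, the time shift of the state becomes multiplication by \(e^{i\omega_j}\). The modified covariances become block diagonal, with blocks \(\Phi_\alpha(\omega_j)\) and \(\Phi_{\alpha'}(\omega_j)\). Hence
\[
\mathcal D(\Sigma_\theta,\Sigma_{\theta'})\ge\sum_{j}\mathcal D(\Phi_\alpha(\omega_j),\Phi_{\alpha'}(\omega_j))-8n .
\]
Averaging over \(\phi\in[0,2\pi)\) proves (c). □

## 5 Switched systems localization

### 5.1 Localization

For two hypotheses, take \(S,\Delta,v\) as above with \(\Sigma=\Sigma_\theta\) and \(\Sigma'=\Sigma_{\theta'}\). Put \(Q=S^+\Delta S^+\) and \(\bar z=z_t-(\mu_\theta+\mu_{\theta'})/2\), and define
\[
\mathcal T_t(\theta,\theta')=\bar z^\top Q\bar z-\tfrac12\operatorname{tr}(QS)+v^\top S^+\bar z.\tag{3}
\]
Positive values favor \(\theta'\). Exchanging the hypotheses changes the signs of \(Q\) and \(v\), so \(\mathcal T_t(\theta',\theta)=-\mathcal T_t(\theta,\theta')\). With a sufficiently large universal constant \(c_0\), set
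\[
\Lambda_t=c_0\kappa^4\Big[s\log\big(2q(m+p)t\big)+\log\frac1\delta\Big].\tag{4}
\]

**Algorithm 1** Fault localization by pairwise comparison

For \(t=1,2,\dots\):

1. Form \(\Theta_t=\{\theta: z_t-\mu_\theta\in\Re(\Sigma_\theta)\}\).
2. Form \(\mathcal C_t=\{\theta\in\Theta_t:\mathcal T_t(\theta,\theta')\le\Lambda_t\text{ for all }\theta'\in\Theta_t\}\).
3. If \(\mathcal C_t\) is nonempty and all its members have the same nonzero pattern, stop. Announce that pattern and return any \((\hat T,\hat\alpha)\in\mathcal C_t\).

Estimation through pairwise tests goes back to Le Cam and Birgé, and replacing the likelihood ratio by a tamer antisymmetric statistic is the idea of \(\rho\)-estimation [21]. One-sample guarantees governed by the dimension of a model are known for Ising models with bounded interactions [22]. The statistic (3) is chosen so that its fluctuations are controlled by \(d_t\) under both hypotheses, with no condition number.

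### 5.2 Performance guarantee – upper bounds –

**Theorem 5.1** Consider any model of Section 3 and any true hypothesis \(\theta=(T,\alpha_2)\).

(i) With probability at least \(1-\delta\), simultaneously for all \(t\ge1\),
\[
\theta\in\mathcal C_t\qquad\text{and}\qquad d_t^2(\theta,\theta')\le16\Lambda_t\ \text{ for all }\theta'\in\mathcal C_t .
\]

(ii) Algorithm 1 is \(\delta\)-valid. If \(\alpha_2\ne\alpha_1\) and \(\rho_t(\theta)>16\Lambda_t\), it locates \(\theta\) by time \(t\).

(iii) If \(w\) and \(\xi\) are Gaussian and some \(\delta\)-valid rule locates \(\theta\) by time \(t\), then \(\rho_t(\theta)\ge1/3\).

Let \(\mathcal P\) be the set of pairs \((\alpha,\alpha')\in\Omega^2\) with different patterns.

**Corollary 5.2** Let \(\alpha_2\ne\alpha_1\) and \(\Lambda=\Lambda_{T+2M}\). Suppose that one of the following holds.

(a) Condition \(G(L,\ell)\) holds, \(\eta>0\), \(\sum_{k<\ell}\|H_k(\alpha)-H_k(\alpha')\|_F^2\ge\beta^2>0\) on \(\mathcal P\), and
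\[
M>\ell+2^{19}L^{28}\eta^{-2}\beta^{-2}\Lambda .
\]

(b) The assumptions of Theorem 4.2(b) hold, \(\|A(\alpha)-A(\alpha')\|_F\ge\beta>0\) on \(\mathcal P\), and
\[
M>2+32(1+L)^4\beta^{-2}\Lambda .
\]

(c) \(\mathcal I_*=\inf_{\mathcal P}\mathcal I>0\) and \(M>(8n+16\Lambda)/\mathcal I_*\).

Then, with probability at least \(1-\delta\), Algorithm 1 stops in \((T,T+2M]\), announces the correct signed support, and returns \(\hat T\) with \(|\hat T-T|<2M\).

These inequalities can be solved for \(M\) using \(\log(T+2M)\le\log(T+2)+\log M\) and \(b\log M\le M/2+b\log(2b)\). For fixed \(L,\ell,\eta,\kappa\) and \(\beta\le1\), the delay in (a) and (b) is
\[
O\left(\frac1{\beta^2}\Big[s\log\frac{q(m+p)(T+2)}{\beta}+\log\frac1\delta\Big]\right).\tag{5}
\]

**Corollary 5.3** Let \(\Omega\) be compact, let the nonzero entries of \(\alpha-\alpha_1\) be bounded away from zero on \(\Omega\), and let \(\eta>0\). Suppose that
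\[
\text{no pair in }\mathcal P\text{ has the same Markov parameters.}\tag{6}
\]
Then \(\mathcal I_*>0\), so Corollary 5.2(c) applies. Conversely, suppose that \(x(0)=0\) and \(F(\alpha)=B(\alpha)F_1\), with \(F_1\) and \(D\) constant. If (6) fails, no \(\delta\)-valid rule locates every fault in finite time.

For minimal systems, (6) follows from the global identifiability studied in [1].

**Remark 2** The setting of [1, Theorem 5.5] is case (b), with the \(q=n^2\) entries of \(A\) as parameters. The switch has been detected there, so we may condition on the current state and take \(T=0\). By Theorems 4.2(b) and 5.1(i), with probability at least \(1-\delta\), every \((0,\hat\alpha)\in\mathcal C_t\) with \(t>2\) satisfies
\[
\|A(\hat\alpha)-A(\alpha_2)\|_F^2\le32(1+L)^4\Lambda_t/(t-2).
\]
Thresholding therefore recovers the signed support of any row whose changes have magnitude at least \(\beta\), from \(O(\beta^{-2}[s\log(2n/\beta)+\log(1/\delta)])\) samples. Here \(s\) counts the changes in all rows. For a bounded number of changes, \(n\log n\) becomes \(\log n\). The stability margin, the incoherence constants and the size of the state at the switch all disappear.

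Two lemmas are needed for Theorem 5.1. They are proved in the Appendix.

**Lemma 5.4** Let \(w\) be as in (F1) with \(\kappa\ge1\). Let \(g=O^\top w\), where \(O\) is a fixed matrix with at most \(N\) orthonormal columns. Let the symmetric matrix \(P(a)\) and the vector \(h(a)\) be polynomial in \(a\in\mathbb R^r\), of degree at most \(b\ge1\). For \(x\ge1\), put \(K=r\log(2bN)+x\). With probability at least \(1-e^{-x}\), for all \(a\in\mathbb R^r\),
\[
|g^\top P(a)g-\operatorname{tr}P(a)|\lesssim\kappa^2\big(\sqrt K\|P(a)\|_F+K\|P(a)\|\big),\qquad|h(a)^\top g|\lesssim\kappa\sqrt K\,|h(a)|.\tag{7}
\]

**Lemma 5.5** Under \(\theta\), with probability at least \(1-\delta\), for all \(t\ge1\) and all \(\theta'\) with \(d_t(\theta,\theta')<\infty\),
\[
\mathcal T_t(\theta,\theta')\le-\tfrac18d_t^2(\theta,\theta')+\Lambda_t.\tag{8}
\]

**Remark 3** Instability makes the coefficients of \(\mu_\theta\) and \(\Sigma_\theta\), as polynomials in \(\alpha_2\), exponentially large. Their degrees remain at most \(2t\). Lemma 5.4 does not depend on the coefficients, because it counts sign vectors, as in [17], and uses no Lipschitz bound.

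**Proof:** (of Theorem 5.1) (i) Work on the event of Lemma 5.5. The true \(\theta\) belongs to \(\Theta_t\). For \(\theta'\in\Theta_t\),
\[
v=(z_t-\mu_\theta)-(z_t-\mu_{\theta'})\in\Re(\Sigma_\theta)+\Re(\Sigma_{\theta'})=\Re(S),
\]
so (8) applies. It gives \(\theta\in\mathcal C_t\). If \(\theta'\in\mathcal C_t\), then
\[
-\Lambda_t\le-\mathcal T_t(\theta',\theta)=\mathcal T_t(\theta,\theta')\le-\tfrac18d_t^2(\theta,\theta')+\Lambda_t,
\]
which gives the bound on \(d_t^2\).

(ii) On the same event \(\theta\in\mathcal C_t\), so a wrong pattern is never announced. Membership in \(\mathcal C_t\) depends on a hypothesis only through its mean and covariance. For \(t\le T\), the fault-free hypothesis is therefore in \(\mathcal C_t\), and the algorithm does not stop. If \(\rho_t(\theta)>16\Lambda_t\), every member of \(\mathcal C_t\) has the true pattern, so the algorithm has stopped by time \(t\).

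(iii) Let \(\theta'\) have a different pattern. Announcing \(\pi(\alpha_2)\) by time \(t\) has probability at least \(3/4\) under \(\theta\) and at most \(1/4\) under \(\theta'\). So the two laws of \(z_t\) have total variation distance at least \(1/2\). By Pinsker's inequality, their two Kullback–Leibler divergences sum to at least one.

Write \(d=d_t(\theta,\theta')\), and assume \(d<1\), since otherwise we are done. Apply \(S^{-1/2}\) and diagonalize \(\Gamma\) on \(\Re(S)\). The covariances become \(\operatorname{diag}((1\mp\gamma_j)/2)\), and the mean difference has coordinates \(v_j\), where \(\sum_j(\gamma_j^2+v_j^2)=d^2\). The two divergences sum to
\[
\sum_j\frac{2(\gamma_j^2+v_j^2)}{1-\gamma_j^2}\le\frac{2d^2}{1-d^2}.
\]
Hence \(d^2\ge1/3\). □

**Proof:** (of Corollary 5.2) In each case, Theorem 4.2 gives a uniform lower bound exceeding \(16\Lambda\) on the separation of any two hypotheses whose parameters form a fixed pair in \(\mathcal P\) on \(M\) consecutive observed times.

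Let \(\theta'=(T',\alpha')\) have a pattern different from that of \(\theta\). If \(T'\ge T+M\), use the interval \([T,T+M)\), where the pair is \((\alpha_2,\alpha_1)\). Otherwise use \([T+M,T+2M)\), where it is \((\alpha_2,\alpha')\). Thus \(\rho_{T+2M}(\theta)>16\Lambda\). On the event of Theorem 5.1(i), the algorithm stops correctly at some \(t\in(T,T+2M]\).

We have \(\hat T<t\), since otherwise \(\mathcal C_t\) would contain the fault-free hypothesis. If \(\hat T\le T-M\), the pair \((\alpha_1,\hat\alpha)\) on \([T-M,T)\) gives a separation above \(16\Lambda\ge16\Lambda_t\). This contradicts Theorem 5.1(i). □

**Proof:** (of Corollary 5.3) The map \(\pi\) is locally constant on \(\Omega\), so \(\mathcal P\) is compact. Under (6), the lower left blocks of \(\Phi_\alpha\) and \(\Phi_{\alpha'}\) differ at almost every frequency. Thus \(\mathcal I>0\) on \(\mathcal P\). Convergence of parameters implies convergence of \(\Phi\) at almost every frequency. By part 3 of Lemma 2.2 and Fatou's lemma, \(\mathcal I\) is lower semicontinuous, so \(\mathcal I_*>0\).

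In the converse setting, the law of the data for \(T=0\) depends only on the Markov parameters. If (6) fails, two hypotheses with different patterns have the same law, and at least one of them is a fault. Its pattern cannot be announced with probability both at least \(1-\delta\) and at most \(\delta\). □

### 5.3 Performance guarantee – lower bound –

**Proposition 5.6** Let \(q\ge4s\), \(0<\beta\le1/2\) and \(\eta\in[0,1]\). There is a Gaussian model with \(n=m=p=q+1\) that satisfies \(G(2,2)\), the assumptions of Theorem 4.2(b) with \(L=1\), and both \(\beta\)-gap conditions of Corollary 5.2, for which the following holds. If a \(\delta\)-valid rule locates every fault with \(T\in\{0,M,\dots,(k-1)M\}\) by time \(T+M\), then
\[
M\ge\frac1{8\beta^2}\Big[\frac s5\log\frac qs+\log\frac k\delta\Big].
\]

So (5) is optimal up to a constant factor over these model classes when \(s\le\sqrt q\) and \(m+p\), \(T\) and \(1/\beta\) are polynomial in \(q\).

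**Proof:** We use the standard change-of-measure argument. Take \(B=C=F=I\), \(D=0\), \(x(0)=0\), \(\bar u=0\) and \(\alpha_1=0\). Let \(A(\alpha)\) have first row \((0,\alpha^\top)\) and zeros elsewhere. Let \(\Omega\) consist of \(0\) and the \(J\ge(q/s)^{s/5}\) vectors of (F3), multiplied by \(\beta\sqrt{2/s}\). Then \(\|A\|\le\sqrt2\beta<1\), and distinct parameters are at distance at least \(\beta\). Since \(H_1=A\), the stated conditions hold with \(K_o=K_c=A\).

For each of the \(kJ\) faults, consider the event that its pattern is announced in \((T,T+M]\). These events are disjoint, and their total probability without a fault is at most \(\delta\). One of them therefore has probability at most \(\delta/(kJ)\) without a fault, and at least \(3/4\) under its own fault. By data processing, the divergence of that faulty law of \(z_{T+M}\) from the fault-free law is at least
\[
\tfrac34\log(kJ/\delta)-\log2\ge\tfrac14\log(kJ/\delta).
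\]
The last \(q\) states have covariance at most \((1+\eta^2)I\). By the chain rule, the same divergence is at most \(M(1+\eta^2)|\alpha|^2/2\le2M\beta^2\). □

## 6 An example

Consider a discretized swing network with angles \(\vartheta\), frequencies \(f\), and line weights \(\alpha\ge0\) with graph Laplacian \(\mathcal L(\alpha)\):
\[
\vartheta(t+1)=\vartheta(t)+f(t),\qquad f(t+1)=f(t)-\mathcal L(\alpha)\vartheta(t)+u(t),\qquad y(t)=\vartheta(t).
\]
Add initial, process and sensor noise with bounded gains. Half of the state is hidden. The eigenvalues are \(1\pm i\sqrt\lambda\), where \(\lambda\) ranges over the spectrum of \(\mathcal L\). Every mode is thus marginal or explosive, and explosive modes may be repeated.

The gains
\[
K_c=\begin{bmatrix}I-\mathcal L&2I\end{bmatrix},\qquad K_o=\begin{bmatrix}2I\\ I-\mathcal L\end{bmatrix}
\]
give \((A-BK_c)^2=(A-K_oC)^2=0\). Hence \(G(L,4)\) holds, with \(L\) depending only on the noise gains and the largest weighted degree. Also \(H_3=3I-\mathcal L\), so \(\|H_3(\alpha)-H_3(\alpha')\|_F\ge|\alpha-\alpha'|\).

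Suppose that weighted degrees are bounded, that \(\eta>0\) is fixed, and that at most \(s\) line weights change, each by at least \(\beta\le1\). By (5), Algorithm 1 names exactly the changed lines, with the direction of each change, within
\[
O\big(\beta^{-2}[s\log(n(T+2)/\beta)+\log(1/\delta)]\big)
\]
steps of the fault.

## 7 Discussions

A sparse parametric fault can be located once its separation from all other patterns exceeds a constant multiple of \(s\log(2q(m+p)t)+\log(1/\delta)\). This holds for every affine parameterization, whatever its spectrum and whichever outputs are measured.

Three limitations remain. First, the model must be known apart from \(\theta\), including the noise gains and the first two moments of the initial state. Second, the general model contains worst-case sparse regression, and Algorithm 1 is not efficient. For stable, incoherent systems with measured state, the Lasso of [4] runs in polynomial time, and its row-wise bound can be smaller than ours when many rows change. Third, the optimality in Proposition 5.6 is over a class of models. For an individual model, the sufficient and necessary conditions of Theorem 5.1 differ by a factor of order \(\Lambda_t\).

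## References

[1] Y. Yuan, Y. Nakahira and C. J. Tomlin, On identification of parameterized switched linear systems.

[2] J. Bento, M. Ibrahimi and A. Montanari, Learning networks of stochastic differential equations, *NIPS*, 2010.

[3] S. Basu and G. Michailidis, Regularized estimation in sparse high-dimensional time series models, *Ann. Statist.* 43, 2015.

[4] S. Fattahi, N. Matni and S. Sojoudi, Learning sparse dynamical systems from a single sample trajectory, arXiv:1904.09396.

[5] D. Wang, Y. Yu, A. Rinaldo and R. Willett, Localizing changes in high-dimensional vector autoregressive processes, arXiv:1909.06359.

[6] L. Xin, G. Chiu and S. Sundaram, Online change points detection for linear dynamical systems with finite sample guarantees, arXiv:2311.18769.

[7] R. Anguluri, Sparse fault detection in linear systems: equivalence of GLR tests and \(\ell_1\)-regularized least squares, arXiv:2611.11625.

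[8] P. C. B. Phillips and T. Magdalinos, Inconsistent VAR regression with common explosive roots, *Econometric Theory* 29, 2013.

[9] T. Sarkar and A. Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, *ICML*, 2019.

[10] A. Al-Tawaha, M. Jin and K. F. Aljanaideh, Finite-time Markov-parameter identification of LTI systems using non-causal FIR models, arXiv:2605.24393.

[11] H. Sun and A. Jadbabaie, A least-square method for non-asymptotic identification in linear switching control, arXiv:2404.08120.

[12] N. Chatzikiriakos and A. Iannelli, Sample complexity bounds for linear system identification from a finite set, arXiv:2409.11141.

[13] L. Devroye, A. Mehrabian and T. Reddad, The total variation distance between high-dimensional Gaussians with the same mean, arXiv:1810.08693.

[14] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18, 2013.

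[15] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[16] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133, 1968.

[17] P. Goldberg and M. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* 18, 1995.

[18] P. Massart, *Concentration Inequalities and Model Selection*, Springer, 2007.

[19] C. Nett, C. Jacobson and M. Balas, A connection between state-space and doubly coprime fractional representations, *IEEE Trans. Automat. Control* 29, 1984.

[20] R. M. Gray, Toeplitz and circulant matrices: a review, *Found. Trends Commun. Inf. Theory* 2, 2006.

[21] Y. Baraud, L. Birgé and M. Sart, A new method for estimation and model selection: \(\rho\)-estimation, *Invent. Math.* 207, 2017.

[22] Y. Dagan, C. Daskalakis, N. Dikkala and A. V. Kandiros, Learning Ising models from one or multiple samples, *STOC*, 2021.

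## A Proofs

**Proof:** (Lemma 2.2) For \(0<\gamma<1\), let \(\nu(\gamma)\) count the eigenvalues of \(\Gamma\) of modulus greater than \(\gamma\). Sylvester's law of inertia on \(\Re(S)\) gives
\[
\nu(\gamma)=n_+(\Delta-\gamma S)+n_+(-\Delta-\gamma S),\qquad\text{and}\qquad \mathcal D=\int_0^12\gamma\,\nu(\gamma)\,d\gamma .
\]
The function \(n_+\) does not increase under \(H\mapsto XHX^*\), changes by at most the rank of a perturbation, and is lower semicontinuous. This proves parts 1–3, using Fatou's lemma for part 3.

For part 4, diagonalize \(\Sigma\) and \(\Sigma'\) by one invertible congruence, which preserves \(\mathcal D\) by part 1. Then \(\mathcal D=\sum_j(\lambda_j'-\lambda_j)^2/(\lambda_j'+\lambda_j)^2\), and inversion leaves each term unchanged.

For part 5, fix \(\gamma\le1/2\), and let \(k\) count the singular values of \(E\) above \(4\gamma\). We claim that \(\nu(\gamma)\ge k/2\).

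Let \(\mathcal W\) consist of the vectors \(h\) for which \(S^{1/2}h\) is orthogonal to the eigenvectors counted by \(\nu(\gamma)\). It has codimension at most \(\nu(\gamma)\), and \(|h^*\Delta h|\le\gamma h^*Sh\) on \(\mathcal W\). Since \(S=2\Sigma+\Delta\), it follows that \(h^*Sh\le4|h|^2\) there. Thus
\[
|h^*\Delta h|\le4\gamma|h|^2\qquad(h\in\mathcal W).\tag{9}
\]
Let \(X_l\) and \(X_r\) hold the first \(k\) left and right singular vectors of \(E\). If \(2\nu(\gamma)<k\), there is a unit vector \(a\) for which both \(h_\pm=(\pm X_ra,X_la)\) lie in \(\mathcal W\). Then
\[
h_+^*\Delta h_+-h_-^*\Delta h_-=4a^*X_l^*EX_ra>16\gamma .
\]
This contradicts (9), because \(|h_\pm|^2=2\). The claim follows, and so
\[
\mathcal D\ge\int_0^{1/2}\gamma\,\#\{j:\sigma_j(E)>4\gamma\}\,d\gamma=\frac1{32}\sum_j\min\{\sigma_j(E)^2,4\}.\qquad\square
\]

**Proof:** (Lemma 5.4) Put \(\varepsilon=N^{-2}\). Let \(f:\mathbb R^r\to\mathbb R^j\), with \(j\le N^2\), be polynomial of degree at most \(b\). Consider the polynomials
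\[
f_i\quad\text{and}\quad f_i^2-(l\varepsilon/j)^2|f|^2,\qquad1\le i\le j,\quad1\le l\le j/\varepsilon .
\]
There are at most \(2N^6\) of them, and they have degree at most \(2b\). By (F2), they produce at most \((32ebN^6)^r\le(2bN)^{7r}\) sign vectors. If two points with \(f\neq0\) share a sign vector, their directions \(f/|f|\) differ by at most \(\varepsilon/j\) in each coordinate. The set of directions therefore has a deterministic \(\varepsilon\)-net of at most \((2bN)^{7r}\) unit vectors.

Take such nets for \(P\), in Frobenius norm, and for \(h\). Apply (F1) with \(y=10K\) to \(OP_0O^\top\) and \(Oh_0\) for all net points \(P_0,h_0\), and also to \(OO^\top\). The total failure probability is at most
\[
6(2bN)^{7r}e^{-10K}\le e^{-x}.
\]
On the remaining event, (7) holds at the net points and \(|g|^2\lesssim\kappa^2NK\).

The inequalities (7) are homogeneous and hold trivially at zero. So let \(\|P\|_F=1\), and let \(P_0\) be a net point within distance \(\varepsilon\). Then \(\|P\|\ge N^{-1/2}\), which gives \(\|P_0\|\le2\|P\|\). Moreover,
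\[
|g^\top(P-P_0)g-\operatorname{tr}(P-P_0)|\le\varepsilon(|g|^2+N)\lesssim\kappa^2K/N\le\kappa^2K\|P\| .
\]
This proves the first inequality. For a unit vector \(h\) and its net point \(h_0\), we have \(|(h-h_0)^\top g|\le\varepsilon|g|\lesssim\kappa\sqrt K\). This proves the second. □

**Proof:** (Lemma 5.5) Fix \(t\) and write \(\Sigma=\Sigma_\theta\). Stack all random inputs before time \(t\) in a vector \(\mathbf w\), so that \(z_t=\mu_\theta+G\mathbf w\). Factor \(G=YO^\top\), where \(O\) has at most \(N\) orthonormal columns. Then \(z_t=\mu_\theta+Yg\), with \(g=O^\top\mathbf w\) and \(YY^\top=\Sigma\). Neither \(Y\) nor \(O\) depends on \(\theta'\).

*Step 1: expansion.* Substitute \(\bar z=Yg-v/2\) in (3). Use the identities
\[
S=2\Sigma+\Delta,\qquad \operatorname{tr}(Q\Delta)=\|\Gamma\|_F^2,\qquad S^+-Q=2S^+\Sigma S^+ .
\]
With \(P=Y^\top QY\) and \(h=Y^\top S^+\Sigma S^+v\), the result is
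\[
\mathcal T_t(\theta,\theta')=-\tfrac12\|\Gamma\|_F^2-\tfrac12v^\top S^+v+\tfrac14v^\top Qv+(g^\top Pg-\operatorname{tr}P)+2h^\top g.\tag{10}
\]
Write \(d=d_t(\theta,\theta')<\infty\). Since \(\|\Gamma\|\le1\), we have \(v^\top Qv\le v^\top S^+v\). The first three terms of (10) thus sum to at most \(-d^2/4\).

The matrix \(Z=S^{-1/2}Y\) has norm at most one, because \(\Sigma\preceq S\). As \(P=Z^\top\Gamma Z\) and \(h=Z^\top ZZ^\top S^{-1/2}v\),
\[
\|P\|\le1,\qquad\|P\|_F\le d,\qquad|h|\le d.\tag{11}
\]

*Step 2: uniformity over fault sizes.* Fix \(T'\in\{0,\dots,t\}\) and a set of \(s\) coordinates. Let \(\theta'\) switch at \(T'\) and change those coordinates by \(a\in\mathbb R^s\). By (1), the entries of \(v\) have degree at most \(t\) in \(a\), and those of \(S\) and \(\Delta\) have degree at most \(2t\).

For a further real variable \(\lambda\), let \(X\) be the adjugate of \(S+\lambda^2I\). The maps
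\[
Y^\top X\Delta XY\qquad\text{and}\qquad Y^\top X\Sigma Xv
\]
are polynomial in \((a,\lambda)\in\mathbb R^{s+1}\), of degree at most \(4tN\le4N^2\). Apply Lemma 5.4 to them with \(x=\log(4t^3q^s/\delta)\). Then
\[
K=(s+1)\log(8N^3)+\log(4t^3q^s/\delta)\lesssim s\log(2qN)+\log(1/\delta).
\]

For \(\lambda\ne0\), divide (7) by \(\det(S+\lambda^2I)^2>0\). This replaces \(X\) by \((S+\lambda^2I)^{-1}\). Since \(\Re(Y)\subseteq\Re(S)\), we have \((S+\lambda^2I)^{-1}Y\to S^+Y\) as \(\lambda\to0\). Recalling that \(\Sigma=YY^\top\), we see that (7) holds for the limits \(P\) and \(h\), simultaneously for all \(a\).

Combining this with (10) and (11) gives, for universal constants \(c_1,c_2\),
\[
\mathcal T_t(\theta,\theta')\le-\tfrac14d^2+c_1\kappa^2(\sqrt K\,d+K)\le-\tfrac18d^2+c_2\kappa^4K .
\]
This is (8) when \(c_0\) in (4) is large enough.

*Step 3: union bound.* All switching times \(T'\ge t\) give the same model for \(z_t\). So there are at most \(2tq^s\) choices in Step 2 at time \(t\). The total failure probability is at most
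\[
\sum_{t\ge1}2tq^s\cdot\frac{\delta}{4t^3q^s}=\frac\delta2\sum_{t\ge1}\frac1{t^2}<\delta.\qquad\square
\]
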